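\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PA}{\mathrm{pa}}
\newcommand{\law}{\mathcal{L}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Causal Discovery with Equal Noise Scales]{On Causal Discovery with Equal Noise Scales in Nonlinear Models with Potential Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Equal error variances are known to identify acyclic structural equation models. We determine the whole observational equivalence class in a nonparametric family that allows feedback. In these \emph{potential models}, blocks of variables are generated in turn, each as the potential-maximizing equilibrium of a weighted potential game with independent standard normal shocks $Z_j$. The family contains all acyclic models that are nondecreasing in their errors. For any law with finite second moments, we prove that the potential models generating it are exactly the couplings of $X$ and $Z$ whose vector of noise scales $\mathrm{cov}(X_j,Z_j)$ is Pareto optimal. The ratios of the scales therefore identify the model within the family. Moreover, every such law has exactly one potential model whose scales are constant within blocks and nondecreasing between them. For acyclic additive Gaussian models with locally Lipschitz mechanisms, we bound the effect of unequal variances by a quantity that does not depend on the mechanisms. Under equal scales, a linear program is consistent, and a top-down method finds a block ordering from $O(\log p)$ observations of $p$ variables under sparsity, moment, smoothness and gap conditions.
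\end{abstract}

\maketitle

\section{Introduction}

A structural equation model explains each coordinate of a random vector $X=(X_1,\dots,X_p)$ by the other coordinates and a shock of its own. Many such models generate the same law, so causal discovery from observational data needs an assumption that selects one. \citet{PB} proved that equal error variances suffice for linear acyclic models. \citet{CDW} and \citet{GH} traced this to an ordering of conditional variances. Their argument extends to nondecreasing variances \citep{Park,CK} and to nonparametric acyclic models \citep{GDA}. It relies on the existence of a source or a sink, and less is known under feedback. \citet{DHW} give sufficient conditions for generic identifiability of linear equal variance models without two-cycles, and \citet{Mooij} treat two variables with additive Gaussian noise.

This note asks what knowledge of the noise scales determines when neither linearity, additivity nor acyclicity is assumed. We allow feedback that derives from a potential, in the sense of \citet{MS}. Our main observation is that such models can be characterized without reference to an ordering or a graph. They are the joint laws of variables and shocks in which no variable can be tied more closely to its own shock without loosening the tie of another variable. The equivalence class of a law is thus the Pareto frontier of a convex set in $\RR^p$, and equal scales identify a model because a ray meets such a frontier at most once. The result needs no faithfulness, genericity or smoothness, and $X$ may be discrete. Allowing the scales to increase along the causal order gives a class in which every law with finite second moments has exactly one model. No further model can be added to this class without losing identifiability.

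Our tools come from optimal transport. A single block is a conditional Brenier map, known in econometrics as a vector quantile function \citep{CCG}. Acyclic models are Knothe--Rosenblatt maps, which \citet{CGS} obtained as limits of Brenier maps. In both works the ordering or the conditioning variables are given. \citet{AGK} and \citet{LAH} use transport for causal discovery in acyclic models by scoring candidate orderings. Here the ordering, the feedback blocks and the asymmetry of influence within a block are all unknown. To our knowledge, no global identifiability result was available for nonlinear models with feedback under a condition on noise scales alone.

\section{Structural Equation Models and Potentials}
\label{sec:models}

Let $V=\{1,\dots,p\}$, and let $P$ be a law on $\RR^p$ with finite second moments. A \emph{coupling} is a joint law $\pi$ of $(X,Z)$ with $X\sim P$ and $Z\sim N(0,I_p)$. For disjoint $S,C\subseteq V$, we say that the \emph{equation for $S$ given $C$} holds if there are weights $w_j>0$, $j\in S$, and a Borel potential $\Phi:\RR^S\times\RR^C\to(-\infty,\infty]$ such that, almost surely, $\Phi(X_S,X_C)<\infty$ and
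\begin{equation}\label{eq:SEM}
X_S\;\in\;\argmax_{x\in\RR^S}\Big\{\sum_{j\in S}w_jx_jZ_j-\Phi(x,X_C)\Big\}.
\end{equation}
In particular, each $X_j$ maximizes its own payoff $x_jZ_j-\Phi/w_j$ given the other variables. This best response is the $j$th structural equation. If the system has several solutions, \eqref{eq:SEM} selects one.

A coupling is a \emph{potential model} for $P$ if there is an ordered partition $S_1,\dots,S_r$ of $V$ into blocks such that, for every $l$, the equation holds for $S_l$ given $C_l=S_1\cup\dots\cup S_{l-1}$. We write $w^l\in\RR^V$ for the weights of $S_l$, extended by zeros. The blocks, weights and potentials are all unknown. The \emph{noise scales} of a coupling are
\[
s_j(\pi)=\EE(X_jZ_j),\qquad j\in V.
\]
A potential model is \emph{monotone} if its blocks can be chosen so that $s_j$ is constant on each block and does not decrease from one block to the next.

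Consider an acyclic model $X_j=g_j(X_{\PA(j)},\varepsilon_j)$ with independent errors and $g_j$ nondecreasing in $\varepsilon_j$. Write $\varepsilon_j$ as a nondecreasing function of a standard normal $Z_j$. A nondecreasing function of one variable is a subgradient of a convex function, so this is a potential model with singleton blocks. If the errors are additive, then $s_j=\EE(\varepsilon_jZ_j)$ depends only on the law of $\varepsilon_j$. The scales are then equal for identically distributed errors, whatever their law, and they are the standard deviations for Gaussian errors. Section~\ref{sec:examples} gives examples with feedback.

We identify a model with the joint law of $(X,Z)$. This loses nothing for \emph{regular} models, in which every $\Phi(\cdot,y)$ is finite, strictly convex and superlinear, with a gradient that is continuous in $(x,y)$. For these, \eqref{eq:SEM} reads $Z_j=R_j(X)$ with $R_j=\partial_j\Phi/w_j$. The map $R$ is a continuous bijection of $\RR^p$ and hence a homeomorphism. Thus $P$ has full support, and the coupling determines $R$ everywhere. In turn, $R$ determines the structural equations, the effect of every intervention, and the graph, which has an edge $k\to j$ when $R_j$ depends on $x_k$.

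Finally, a set $C$ is \emph{ancestral} for a coupling if $X_C$ is almost surely a function of $Z_C$. In that case $Z_{V\setminus C}$ is independent of $X_C$. Inequalities between vectors are coordinatewise, $\law$ denotes a law, and $W_2$ is the quadratic Wasserstein distance.

\section{Identifiability by Comparing Noise Scales}
\label{sec:ident}

Our main result describes all potential models that generate a given law.

\begin{theorem}\label{thm:pareto}
Let $P$ have finite second moments. For a coupling $\pi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\pi$ is a potential model.
\item[(ii)] No coupling $\pi'$ has $s(\pi')\ge s(\pi)$ and $s(\pi')\ne s(\pi)$.
\item[(iii)] The only coupling $\pi'$ with $s(\pi')\ge s(\pi)$ is $\pi$ itself.
\end{enumerate}
In particular, for each $a\in(0,\infty)^p$, at most one potential model for $P$ has scales proportional to $a$.
\end{theorem}

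Taking $P$ Gaussian and $a=(1,\dots,1)$ recovers the theorem of \citet{PB}. The second result adds existence.

\begin{theorem}\label{thm:canon}
Every law $P$ with finite second moments has exactly one monotone potential model $\pi^\circ$. For every potential model $\pi$ for $P$ and every $j$,
\begin{equation}\label{eq:sandwich}
\min_k s_k(\pi)\;\le\; s_j(\pi^\circ)\;\le\;\max_k s_k(\pi).
\end{equation}
\end{theorem}

Both proofs work from the top down, one block at a time. For disjoint $S$ and $C$, let $\Gamma(S|C)$ be the set of laws of $(X,Z_S)$ under which $X\sim P$ and $Z_S$ is standard normal and independent of $X_C$. This set is convex and weakly compact. The scales are continuous on it because the marginals are fixed and square integrable. So their range $K(S|C)\subset\RR^S$ is convex and compact. For $w\in[0,\infty)^S$, define
\[
h(w|C)=\max_{s\in K(S|C)}\langle w,s\rangle .
\]
The value is unchanged if $S$ is replaced by the support of $w$, since independent normal coordinates can be added to or removed from $Z_S$. The first lemma restates the conditional form of Brenier's theorem; compare \citet{CCG}.

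\begin{lemma}\label{lem:block}
Let $w\in(0,\infty)^S$. A law in $\Gamma(S|C)$ attains $h(w|C)$ if and only if it satisfies \eqref{eq:SEM} with weights $w$ and some $\Phi$. There is a Borel map $G$, depending only on $P$, $w$ and $C$, such that $X_S=G(X_C,Z_S)$ under every such law.
\end{lemma}

\begin{proof}
After rescaling $X_S$ we may take all $w_j=1$. We use the following facts \citep[Theorem 2.12]{Brenier,McCann,Villani03}. A law $\mu$ with finite second moments has a unique coupling with the standard normal law that maximizes the expected inner product. A coupling is this maximizer if and only if it is concentrated on $\{(x,z):x\in\partial\psi(z)\}$ for a lower semicontinuous convex $\psi$, and then $x=\nabla\psi(z)$ almost surely.

Apply this to $\mu_y=\law(X_S|X_C=y)$. The resulting $\psi_y$ is finite everywhere, and $G(y,z)=\nabla\psi_y(z)$ can be chosen jointly measurable \citep[Corollary 5.23]{Villani09}. With $\psi_y(0)=0$, integration of the gradient shows that $\psi_y(z)$ is jointly measurable too. Under any law in $\Gamma(S|C)$, the conditional law of $(X_S,Z_S)$ given $X_C=y$ couples $\mu_y$ with the standard normal law. Hence $h(w|C)$ is attained exactly when $X_S=G(X_C,Z_S)$. In that case \eqref{eq:SEM} holds with $\Phi(\cdot,y)$ the convex conjugate of $\psi_y$. Conversely, \eqref{eq:SEM} makes $X_S$ a subgradient at $Z_S$ of the convex function $z\mapsto\sup_x\{\langle x,z\rangle-\Phi(x,X_C)\}$, so almost every conditional coupling is optimal.
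\end{proof}

The next lemma lets us replace the shocks outside a set while keeping those inside it.

\begin{lemma}\label{lem:splice}
Let $\pi$ be a coupling, $C\subseteq V$, $U=V\setminus C$ and $\pi'\in\Gamma(U|C)$. There is a coupling under which $(X_C,Z_C)$ has the same law as under $\pi$ and $(X,Z_U)$ has law $\pi'$.
\end{lemma}

\begin{proof}
Draw $(X,Z_U)$ from $\pi'$. Using independent randomness, draw $Z_C$ from its conditional law given $X_C$ under $\pi$. Since $Z_U$ is independent of $X_C$, it is independent of $Z_C$, and $Z$ is standard normal.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\pi$ be a potential model with blocks $S_1,\dots,S_r$. Then $C_1,\dots,C_{r+1}=V$ are ancestral, and $\langle w^l,s(\pi)\rangle=h(w^l|C_l)$ for all $l$. If a coupling $\pi'$ satisfies
\[
\langle w^i,s(\pi')\rangle\ge\langle w^i,s(\pi)\rangle,\qquad i=1,\dots,l,
\]
then $(X_{C_{l+1}},Z_{C_{l+1}})$ has the same law under $\pi'$ as under $\pi$.
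\end{lemma}

\begin{proof}
The set $C_1=\emptyset$ is ancestral. If $C_i$ is ancestral, then $\law(X,Z_{S_i})\in\Gamma(S_i|C_i)$. By Lemma~\ref{lem:block}, this law attains $h(w^i|C_i)$ and $X_{S_i}=G_i(X_{C_i},Z_{S_i})$. So $C_{i+1}$ is ancestral.

Suppose that $i\le l$ and that $X_{C_i}$ is the same function of $Z_{C_i}$ under $\pi'$ as under $\pi$. Then $\pi'$ also induces a law in $\Gamma(S_i|C_i)$, which by assumption attains $h(w^i|C_i)$. Thus $X_{S_i}=G_i(X_{C_i},Z_{S_i})$ under $\pi'$ as well, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Lemma~\ref{lem:rigid} with $l=r$ shows that (i) implies (iii), and (iii) clearly implies (ii).

Assume (ii). Let $C\ne V$ be ancestral for $\pi$ and put $U=V\setminus C$, so that $s_U(\pi)\in K(U|C)$. The convex set $K(U|C)$ is disjoint from the open orthant $s_U(\pi)+(0,\infty)^U$. Otherwise Lemma~\ref{lem:splice} would raise the scales on $U$ and keep those on $C$. A separating hyperplane gives a nonzero $w\ge0$ with $\langle w,s_U(\pi)\rangle=h(w|C)$. Let $S$ be the support of $w$. By Lemma~\ref{lem:block}, the equation for $S$ given $C$ holds and $C\cup S$ is ancestral. Starting from $C=\emptyset$, we obtain (i) in at most $p$ steps.

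Two multiples of $a$ are comparable, so the last claim follows from (iii).
\end{proof}

For the second theorem we need an analogue of the conditional standard deviation. Let $\Delta(S)$ be the probability simplex on $S$, and define
\begin{equation}\label{eq:crit}
f(S|C)\;=\;\max_{s\in K(S|C)}\,\min_{j\in S}s_j\;=\;\min_{w\in\Delta(S)}h(w|C).
\end{equation}
The two expressions agree by the minimax theorem. The construction below parallels that of the lexicographically optimal base of a polymatroid \citep{Fujishige}.

\begin{proof}[Proof of Theorem~\ref{thm:canon}]
\emph{Existence.} Start with $C_1=\emptyset$. Given $C_l\ne V$, put $U_l=V\setminus C_l$ and $t_l=f(U_l|C_l)$. Let $\pi_l\in\Gamma(U_l|C_l)$ and $w^l\in\Delta(U_l)$ attain the maximum and the minimum in \eqref{eq:crit}. Let $S_l$ be the support of $w^l$, and set $C_{l+1}=C_l\cup S_l$.

All scales of $\pi_l$ are at least $t_l$, and their $w^l$-average is at most $h(w^l|C_l)=t_l$. So they equal $t_l$ on $S_l$, and Lemma~\ref{lem:block} gives $X_{S_l}=G_l(X_{C_l},Z_{S_l})$ under $\pi_l$. Under $\pi_l$, the vector $Z_{U_{l+1}}$ is independent of $(X_{C_l},Z_{S_l})$ and therefore of $X_{C_{l+1}}$. Hence $t_{l+1}\ge t_l$ whenever $U_{l+1}\neq\emptyset$.

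Now draw $Z$ and define $X_{S_l}=G_l(X_{C_l},Z_{S_l})$ recursively. By induction, $(X_{C_l},X_{S_l},Z_{S_l})$ has the same law as under $\pi_l$. The result $\pi^\circ$ is a potential model for $P$ with scales $t_1\le\dots\le t_r$ on its blocks.

\emph{Uniqueness.} Let $\pi$ and $\pi'$ be monotone with scales $s\ne s'$. Let $t$ be the smallest value of $\min(s_j,s'_j)$ among the indices with $s_j\ne s'_j$. By symmetry, assume $t=s_j<s'_j$ for some $j$. The set $C=\{k:s_k\le t\}$ is a union of initial blocks of $\pi$, and $s'_k\ge s_k$ on $C$ by the choice of $t$. Lemma~\ref{lem:rigid} gives $s'_j=s_j$, a contradiction. So $s=s'$, and $\pi=\pi'$ by Theorem~\ref{thm:pareto}.

\emph{Bounds.} The first inequality in \eqref{eq:sandwich} holds because $t_1=f(V|\emptyset)$. For the second, let $S$ be the last block of $\pi^\circ$. Let $A$ be the first block of $\pi$ that meets $S$, with weights $w$ and set of predecessors $C$. Put $D=C\cup(A\setminus S)$, which is disjoint from $S$. Under $\pi^\circ$, the vector $Z_{A\cap S}$ is independent of $X_D$. Add independent normal coordinates to obtain a law in $\Gamma(V\setminus D|D)$, and combine it with $\pi$ by Lemma~\ref{lem:splice}. For the resulting coupling $\pi''$ the set $C$ is ancestral, so
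\[
\langle w,s(\pi'')\rangle\le h(w|C)=\langle w,s(\pi)\rangle .
\]
The scales of $\pi''$ agree with those of $\pi$ on $A\setminus S$ and equal $t_r$ on $A\cap S$. Thus $t_r$ is at most a weighted average of scales of $\pi$.
\end{proof}

Next, we show that no smaller amount of side information would do. For $w\in(0,\infty)^V$, let $\pi_w$ be the potential model with a single block and weights $w$. By Lemma~\ref{lem:block}, it is the unique maximizer of $\langle w,s(\pi)\rangle$. The following lemma is a block version of the limit theorem of \citet{CGS}.

\begin{lemma}\label{lem:dense}
Every potential model $\pi$ is a weak limit of models $\pi_w$.
\end{lemma}

\begin{proof}
Put $w(\eta)=\sum_l\eta^lw^l$, and let $\pi'$ be a limit point of $\pi_{w(\eta)}$ as $\eta\downarrow0$. By Lemma~\ref{lem:splice}, some coupling has the scales of $\pi_{w(\eta)}$ on $C_l$ and those of $\pi$ elsewhere. Optimality of $\pi_{w(\eta)}$ gives
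\[
\sum_{i\ge l}\eta^i\big\langle w^i,s(\pi_{w(\eta)})-s(\pi)\big\rangle\ge0 .
\]
Dividing by $\eta^l$ and passing to the limit yields $\langle w^l,s(\pi')\rangle\ge\langle w^l,s(\pi)\rangle$ for every $l$. So $\pi'=\pi$ by Lemma~\ref{lem:rigid}.
\end{proof}

\begin{proposition}\label{prop:dim}
Let $p\ge2$, and suppose $X\sim P$ does not split into two independent subvectors. Then no weakly continuous map from the potential models for $P$ to $\RR^{p-2}$ is injective.
\end{proposition}

\begin{proof}
The map $w\mapsto\pi_w$ is continuous on the interior of $\Delta(V)$, by compactness and uniqueness of the maximizer. By invariance of domain, it suffices to show that it is injective. Suppose $\pi_w=\pi_{w'}$ with $w\ne w'$, and write $X=T(Z)$. Both $(w_jT_j)_j$ and $(w'_jT_j)_j$ are gradients of finite convex functions. In the sense of distributions,
\[
w_j\partial_kT_j=w_k\partial_jT_k,\qquad w'_j\partial_kT_j=w'_k\partial_jT_k .
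\]
Hence $\partial_kT_j=0$ whenever $w_j/w'_j\ne w_k/w'_k$. If $S$ is a nonempty level set of $j\mapsto w_j/w'_j$, then $S\ne V$, and $X_S$ and $X_{V\setminus S}$ are functions of $Z_S$ and $Z_{V\setminus S}$, respectively. They are independent, a contradiction.
\end{proof}

So the $p-1$ ratios in Theorem~\ref{thm:pareto} cannot be replaced by fewer continuous summaries of the model. In practice the ratios are known only approximately. When the true model is acyclic with additive Gaussian noise, the resulting error has a bound that involves neither the mechanisms nor the strength of any edge.

\begin{theorem}\label{thm:stable}
Let $X_j=g_j(X_1,\dots,X_{j-1})+\sigma_jZ_j$, with $Z$ standard normal, $\sigma_j>0$, $g_j$ locally Lipschitz and $\EE\|X\|^2<\infty$. Regard $Z$ as a function of $X$. Let $(X,Z')$ follow any potential model for $\law(X)$, with scales $s'$. Then the numbers
\[
\delta_j=\sum_{k\ge j}\log(s'_k/\sigma_k),\qquad \delta_{p+1}=0,
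\]
are well defined and nonnegative, and for every $j$,
\begin{equation}\label{eq:stable}
\{\EE(Z_j-Z'_j)^2\}^{1/2}\;\le\;(2\delta_j)^{1/2}+(2\delta_{j+1})^{1/2}.
\end{equation}
In particular, if $\max_k\sigma_k\le e^\delta\min_k\sigma_k$, then the shocks $Z^\circ$ of the monotone model satisfy $\EE(Z_j-Z_j^\circ)^2\le8p\delta$.
\end{theorem}

The proof bounds mutual information by a Jacobian and then applies the transport inequality of \citet{Talagrand}. It is given in Appendix~\ref{app:stable}. The constant in \eqref{eq:stable} cannot be improved; see Section~\ref{sec:examples}.

\section{Estimation Algorithms}
\label{sec:algo}

In this section $X^{(1)},\dots,X^{(n)}$ is a random sample from a potential model $\pi$ whose scales all equal an unknown $\sigma$.

\subsection{Low-dimensional Problems}

By Theorem~\ref{thm:pareto}, $\pi$ is the only coupling that maximizes the smallest scale. The sample version of this problem is a linear program. Simulate independent standard normal vectors $Z^{(1)},\dots,Z^{(n)}$, and solve
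\begin{equation}\label{eq:LP}
\text{maximize }\ \min_{j\in V}\sum_{a,b=1}^n\pi_{ab}X_j^{(a)}Z_j^{(b)}
\quad\text{subject to}\quad \pi_{ab}\ge0,\quad \sum_a\pi_{ab}=\sum_b\pi_{ab}=\frac1n .
\end{equation}
For a solution of \eqref{eq:LP}, let $\hat\pi_n$ put mass $\pi_{ab}$ on $(X^{(a)},Z^{(b)})$.

\begin{theorem}\label{thm:LP}
Let $p$ be fixed, and let $\pi$ be a potential model with equal scales and finite second moments. Then, almost surely, $\hat\pi_n$ converges weakly to $\pi$.
\end{theorem}

\begin{proof}
Almost surely, both empirical laws converge in $W_2$. Gluing their optimal couplings with $P$ and $N(0,I_p)$ to $\pi$ gives feasible points of \eqref{eq:LP} whose scales tend to $\sigma$. So the optimal value has lower limit at least $\sigma$. The sequence $\hat\pi_n$ is tight, and $\|X\|^2+\|Z\|^2$ is uniformly integrable along it. Every limit point is therefore a coupling with all scales at least $\sigma$, and it equals $\pi$ by Theorem~\ref{thm:pareto}.
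\end{proof}

\subsection{High-dimensional Problems}

Program \eqref{eq:LP} transports mass in $\RR^p$ and is not suited to large $p$. Suppose now that every block has at most $m$ nodes and every potential involves at most $q$ variables, counting all those of its own block. A DAG with maximum in-degree $q-1$ is the case $m=1$. A \emph{pair} $(S,C)$ consists of disjoint sets with $1\le|S|\le m$ and $|S|+|C|\le q$. It \emph{extends} a set $\Theta$ if $C\subseteq\Theta$ and $S\cap\Theta=\emptyset$.

\begin{lemma}\label{lem:top}
Under these assumptions, let $\Theta\ne V$ be ancestral for $\pi$. Every pair that extends $\Theta$ has $f(S|C)\ge\sigma$, and some pair attains equality. If $(S,C)$ has the smallest $|S|$ among those attaining equality, then $\pi$ satisfies the equation for $S$ given $C$, and $\Theta\cup S$ is ancestral.
\end{lemma}

\begin{proof}
If $(S,C)$ extends $\Theta$, then $\pi$ induces a law in $\Gamma(S|C)$, so $f(S|C)\ge\sigma$.

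Let $S_l$ be the first block not contained in $\Theta$. Put $S=S_l\setminus\Theta$, and let $C\subseteq\Theta$ consist of the other variables involved in its potential. A maximizer in \eqref{eq:SEM} remains one when its coordinates in $\Theta$ are held fixed. So the equation for $S$ given $C$ holds. Normalizing its weights to lie in $\Delta(S)$, we get $h(w|C)=\sigma$ from Lemma~\ref{lem:block}. Hence $f(S|C)=\sigma$.

For the last claim, take $w\in\Delta(S)$ with $h(w|C)=\sigma$. Its support, together with $C$, is again a pair attaining equality, so the support is all of $S$. As $\pi$ attains $h(w|C)$, Lemma~\ref{lem:block} applies.
\end{proof}

To estimate $f$, fix an integer $M$ and round every observed coordinate to the nearest point of $\{i/M:i\in\mathbb{Z},\,|i|\le M^2\}$. Let $\hat f(S|C)$ be the value of \eqref{eq:crit} for the empirical law of the rounded data. This is a convex problem whose size does not depend on $p$, and there are at most $(2p)^q$ pairs.

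\begin{algorithm}[t]
\caption{Block ordering with tolerance $\zeta$}
\label{alg:top}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{estimates $\hat f(S|C)$ for all pairs}
\Output{an ordered list of pairs}
$\Theta\gets\emptyset$\;
\While{$\Theta\ne V$}{
 $t\gets\min\{\hat f(S|C):(S,C)\text{ extends }\Theta\}$\;
 Among the pairs that extend $\Theta$ and have $\hat f(S|C)\le t+\zeta/2$, choose one with smallest $|S|$\;
 Record $(S,C)$ and set $\Theta\gets\Theta\cup S$\;
}
\end{algorithm}

Call a pair \emph{eligible} if it extends some ancestral set. Choose $\zeta\in(0,1]$ such that no eligible pair has $\sigma<f(S|C)<\sigma+\zeta$. Such a gap exists because there are finitely many pairs.

\begin{theorem}\label{thm:HD}
Let $\pi$ be a potential model with equal scales, sparsity parameters $m$ and $q$, gap $\zeta$, and $\EE X_j^4\le1$ for all $j$. Suppose that $y\mapsto\law(X_S|X_C=y)$ is $L$-Lipschitz in $W_2$ for every eligible pair, where $L\ge1$. Put $M=\lceil50Lq^{1/2}/\zeta\rceil$. If
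\[
n\;\ge\;(50M/\zeta)^4\big\{(3M^2)^q+q\log p+\log(1/\epsilon)\big\},
\]
then, with probability at least $1-\epsilon$, the model $\pi$ satisfies the equation for $S$ given $C$ for every pair recorded by Algorithm~\ref{alg:top}. The recorded sets $S$ are then a valid ordering of $\pi$ into blocks of size at most $m$.
\end{theorem}

The proof is in Appendix~\ref{app:HD}. For a linear Gaussian model, $f(\{j\}|C)$ is the conditional standard deviation of $X_j$ given $X_C$. With $m=1$ the criterion is thus the square root of the one used by \citet{CDW}. The exponential dependence on $q$ in Theorem~\ref{thm:HD} comes from estimating conditional laws nonparametrically, and we do not claim that the exponents are optimal.

\section{Examples}
\label{sec:examples}

\subsection{Two Gaussian Variables}

Let $X$ be centered and bivariate normal, with standard deviations $\tau_1,\tau_2$ and correlation $\sin\theta$, where $0<\theta<\pi/2$. Its potential models are
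\[
X_1=\tau_1(Z_1\cos\alpha+Z_2\sin\alpha),\qquad
X_2=\tau_2\{Z_1\sin(\theta-\alpha)+Z_2\cos(\theta-\alpha)\},\qquad 0\le\alpha\le\theta .
\]
The endpoints are the DAGs $1\to2$ and $2\to1$. An interior point is the model $\pi_w$ with $w_1\tau_1\sin\alpha=w_2\tau_2\sin(\theta-\alpha)$. The Pareto frontier is the arc $(\tau_1\cos\alpha,\tau_2\cos(\theta-\alpha))$. The monotone model is $1\to2$ if $\tau_1\le\tau_2\cos\theta$, and it is $2\to1$ if $\tau_2\le\tau_1\cos\theta$. In all other cases it has feedback and equal scales.

For $X_1=Z_1$ and $X_2=bX_1+Z_2$, the reversed DAG has $\delta_2=\log(1+b^2)/2$ and $\EE(Z_2-Z'_2)^2=2-2(1+b^2)^{-1/2}$. The ratio of the two sides of \eqref{eq:stable} for $j=2$ tends to one as $b\to0$.

Some restriction on feedback is unavoidable. Rotating $Z\in\RR^2$ by a small angle, or by its negative, gives two linear cyclic models with the same law and the same equal scales. Their causal effects have opposite signs. Neither is a potential model.

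\subsection{Networks with Feedback}

Suppose that $w_ja_{jk}=w_ka_{kj}$ for some unknown positive weights, with $a_{jj}=0$. The nonlinear interaction model
\[
u_j'(X_j)+\sum_ka_{jk}\,v'(X_j-X_k)=Z_j,
\]
with $a_{jk}\ge0$, strongly convex differentiable $u_j$ and an even convex differentiable $v$, is a regular potential model. Its potential is $\sum_jw_ju_j(x_j)+\sum_{j<k}w_ja_{jk}v(x_j-x_k)$. The binary choice model
\[
X_j=1\Big\{Z_j+c_j+\sum_ka_{jk}X_k>0\Big\}
\]
is a potential model when the equilibrium is selected by \eqref{eq:SEM}. Here $\Phi(x)=-\sum_jw_jc_jx_j-\sum_{j<k}w_ja_{jk}x_jx_k$ on $\{0,1\}^p$, and $\Phi=\infty$ elsewhere. Either system can form one block of a larger model, with $u_j$ or $c_j$ depending on earlier blocks.

\section{Discussion}

We have shown that, among potential models, the observational equivalence class of a law with finite second moments is parametrized by a Pareto frontier of noise scales. Every such law has one monotone model. Comparing noise scales therefore identifies nonlinear and nonadditive mechanisms together with feedback of potential type. For regular models it identifies the graph and all intervention effects.

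The meaning of the assumption deserves care. Under feedback, $s_j$ measures the total response of $X_j$ to its own shock, including the part that returns through loops. In a linear model $X=BX+\varepsilon$ with Gaussian errors, it is $\{(I-B)^{-1}\}_{jj}$ times the standard deviation of $\varepsilon_j$. In an acyclic additive model, errors with equal variances but different non-Gaussian laws need not have equal scales. For nonlinear models, that case is covered by \citet{GDA} and not by our results. Within a feedback block, the normal law of the shocks is an assumption, whereas for singleton blocks it is a normalization. We do not treat hidden confounders, and we have not studied the estimators by simulation.

Finally, Theorem~\ref{thm:stable} allows the competing model to be any potential model, but it requires the true one to be acyclic with additive Gaussian noise. We do not know whether a bound that is free of the mechanisms holds when the true model has feedback.

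\appendix

\section{Proof of Theorem~\ref{thm:stable}}
\label{app:stable}

First let $(X,Z')$ follow a single-block model $\pi_w$. Then $X=T(Z')$ with $T=W^{-1}\nabla\psi$, where $W=\mathrm{diag}(w)$ and $\psi$ is convex. The density of $X$ is positive and locally Lipschitz. The Brenier map between two positive, locally H\"older densities on $\RR^p$ is a $C^1$ diffeomorphism \citep{Caffarelli,CEF}. So $\nabla^2\psi$ is positive definite everywhere. We write $I(\cdot\,;\cdot)$ for mutual information, and $X_{<j}$, $Z'_{\ge j}$ and so on for subvectors.

\begin{lemma}\label{lem:info}
In this setting, $I(X_{<j};Z'_{\ge j})\le\delta_j$ for $j=1,\dots,p+1$.
\end{lemma}

\begin{proof}
The case $j=p+1$ is trivial. Otherwise put $C=\{1,\dots,j-1\}$, $U=V\setminus C$ and $J=\nabla T(Z')$. Let $\phi$ denote the standard normal density in any dimension. The density of $X$, evaluated at $X$, has the two expressions
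\[
\frac{\phi(Z')}{\det J}=\frac{\phi(Z)}{\prod_{k\in V}\sigma_k}.
\]
Likewise, the density of $X_C$ at $X_C$ is $\phi(Z_C)/\prod_{k\in C}\sigma_k$. The map $z\mapsto(T_C(z),z_U)$ is injective because $\psi$ is strictly convex in $z_C$. So $(X_C,Z'_U)$ has density $\phi(Z')/\det J_{CC}$ at its realized value, where an empty determinant equals one. The ratio of this density to the product of its marginals is
\[
\Lambda=\frac{\det J}{\det J_{CC}}\cdot\frac{\phi(Z_U)}{\phi(Z'_U)\prod_{k\in U}\sigma_k}.
\]
The inequalities of Fischer and Hadamard, applied to the positive definite matrix $WJ$, give $\det J\le\det J_{CC}\prod_{k\in U}J_{kk}$. Since $Z_U$ and $Z'_U$ have the same law, Jensen's inequality yields
\[
I(X_C;Z'_U)=\EE\log\Lambda\le\sum_{k\in U}\log\big(\EE J_{kk}/\sigma_k\big).
\]
Finally, $\EE J_{kk}=\EE\{Z'_kT_k(Z')\}=s'_k$ by Gaussian integration by parts. This step is justified by Tonelli's theorem, because $J_{kk}>0$ and $T_k(Z')$ is square integrable.
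\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We stay with the single-block model. Fix $j$ and put $Y=(X_{<j},Z'_{>j})$. Convexity of $\psi$ gives
\[
\sum_kw_k\{T_k(z)-T_k(\tilde z)\}(z_k-\tilde z_k)\ge0\qquad\text{for all }z,\tilde z .
\]
If $z$ and $\tilde z$ give the same value of $Y$, only the $j$th term remains. So $X_j$ and $Z'_j$ are comonotone given $Y$. Given $Y$, the shock $Z_j=\{X_j-g_j(X_{<j})\}/\sigma_j$ is an increasing function of $X_j$, so it too is comonotone with $Z'_j$. Comonotone couplings on the line are optimal for $W_2$, and therefore
\begin{equation}\label{eq:como}
\EE(Z_j-Z'_j)^2=\EE\,W_2^2\{\law(Z_j|Y),\law(Z'_j|Y)\}.
\end{equation}

The shock $Z'_j$ is independent of $Z'_{>j}$, and $Z_j$ is independent of $X_{<j}$. By the chain rule and Lemma~\ref{lem:info},
\begin{align*}
I(Z'_j;Y)&=I(Z'_j;X_{<j}\mid Z'_{>j})\le I(X_{<j};Z'_{\ge j})\le\delta_j,\\
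I(Z_j;Y)&=I(Z_j;Z'_{>j}\mid X_{<j})\le I(X_{\le j};Z'_{>j})\le\delta_{j+1}.
\end{align*}
The inequality of \citet{Talagrand} bounds $W_2^2\{\mu,N(0,1)\}$ by twice the Kullback--Leibler divergence of $\mu$ from $N(0,1)$. Both shocks are standard normal, so
\[
\EE\,W_2^2\{\law(Z'_j|Y),N(0,1)\}\le2\delta_j,\qquad
\EE\,W_2^2\{\law(Z_j|Y),N(0,1)\}\le2\delta_{j+1}.
\]
Together with \eqref{eq:como}, the triangle and Minkowski inequalities give \eqref{eq:stable}.

A general potential model is a weak limit of models $\pi_w$ by Lemma~\ref{lem:dense}. The scales converge. They stay away from zero because they are bounded above and $\delta_1\ge0$. The left side of \eqref{eq:stable} also converges, since $Z_j$ is a continuous function of $X$ and the laws of $Z_j$ and $Z'_j$ are fixed. This proves \eqref{eq:stable} in general. For the monotone model, \eqref{eq:sandwich} gives $s'_k\le e^\delta\sigma_k$. Hence $\delta_j\le p\delta$ for all $j$, and the last claim follows.
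\end{proof}

\section{Proof of Theorem~\ref{thm:HD}}
\label{app:HD}

Fix an eligible pair $(S,C)$ and $w\in\Delta(S)$. For a law $\mu$ on $\RR^S$, let $H(\mu)$ be the maximum of $\sum_jw_j\EE(X_jZ_j)$ over couplings of $\mu$ with the standard normal law. The proof of Lemma~\ref{lem:block} shows that $h(w|C)=\EE\,H\{\law(X_S|X_C)\}$. Gluing couplings and applying the Cauchy--Schwarz inequality gives
\[
|H(\mu)-H(\mu')|\le W_2(\mu,\mu').
\]
For laws on $[-M,M]^S$ we have $|H(\mu)|\le M$, and the same argument with a maximal coupling gives
\[
|H(\mu)-H(\mu')|\le2M\,\mathrm{TV}(\mu,\mu')^{1/2},
\]
where $\mathrm{TV}$ is the total variation distance.

\emph{Rounding error.} Let $Y$ be the rounded version of $X$, and let $h_Y$ be the value of $h(w|C)$ for the law of $Y$. By the moment assumption,
\[
\EE(X_j-Y_j)^2\le(2M)^{-2}+\EE\big(X_j^21\{|X_j|>M\}\big)\le2M^{-2}.
\]
Let $X'_C$ be a conditionally independent copy of $X_C$ given $Y_C$. The law $\law(X_S|Y_C)$ is a mixture of the laws $\law(X_S|X_C=y)$, and $W_2^2$ is convex in each argument. Hence
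\[
|h(w|C)-h_Y|\le L\big(\EE\|X_C-X'_C\|^2\big)^{1/2}+\big(\EE\|X_S-Y_S\|^2\big)^{1/2}
\le\frac{(2L+1)(2q)^{1/2}}{M}\le\frac{\zeta}{10}.
\]

\emph{Sampling error.} Let $\tau$ be the total variation distance between the true and the empirical law of $Y_{S\cup C}$, and let $\hat h$ be the empirical version of $h_Y$. For a value $c$ of $Y_C$, write $\rho_c$ for its probability and $\mu_c$ for the conditional law of $Y_S$. Hats denote the empirical versions. Then $\sum_c|\rho_c-\hat\rho_c|\le2\tau$ and $\sum_c\hat\rho_c\mathrm{TV}(\mu_c,\hat\mu_c)\le2\tau$. By Jensen's inequality,
\[
|h_Y-\hat h|\le M\sum_c|\rho_c-\hat\rho_c|+2M\sum_c\hat\rho_c\mathrm{TV}(\mu_c,\hat\mu_c)^{1/2}
\le2M\tau+2M(2\tau)^{1/2}\le5M\tau^{1/2}.
\]

The vector $Y_{S\cup C}$ takes at most $N=(3M^2)^q$ values, so $\EE\tau\le(N/n)^{1/2}/2$. Changing one observation changes $\tau$ by at most $1/n$. By the bounded differences inequality, $\tau$ exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$. There are at most $p^q$ sets $S\cup C$. So, with probability at least $1-\epsilon$, all of them satisfy
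\[
\tau\le\frac12\Big(\frac Nn\Big)^{1/2}+\Big\{\frac{\log(p^q/\epsilon)}{2n}\Big\}^{1/2}
\le\Big\{\frac{N+\log(p^q/\epsilon)}{n}\Big\}^{1/2}\le\Big(\frac{\zeta}{50M}\Big)^2 .
\]
On this event, $|h_Y-\hat h|\le\zeta/10$.

\emph{Conclusion.} Both error bounds are uniform in $w$. By \eqref{eq:crit}, on the event above, $|\hat f(S|C)-f(S|C)|\le\zeta/5$ for all eligible pairs. Suppose the current set $\Theta$ in Algorithm~\ref{alg:top} is ancestral, as it is at the start. By Lemma~\ref{lem:top}, $|t-\sigma|\le\zeta/5$. An extending pair with $f=\sigma$ has $\hat f\le t+2\zeta/5$, and one with $f\ge\sigma+\zeta$ has $\hat f\ge t+3\zeta/5$. So the pairs within tolerance are exactly those with $f=\sigma$. By Lemma~\ref{lem:top}, the chosen pair satisfies its equation and $\Theta\cup S$ is again ancestral. The theorem follows by induction. \qed

\end{document}
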